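\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\!\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\OE}{\operatorname{OE}}
\let\oldOE\relax
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Principal component error in high-dimensional\\ factor models with drifting loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models are fitted on short windows because loadings change, yet the fixed-sample theory of principal component error holds the loadings constant. We let the loadings of $k$ latent factors drift and let the specific returns be serially correlated. Drift adds a third term to the error, and the usual eigenvalue ratio then neither estimates the error nor bounds it. We show that the distance from an estimate to the \emph{current} factor subspace can still be estimated consistently, with the sample size fixed and the number of variables growing. For a rational family of drift laws with $D$ parameters, stationary or not, this can be done in real time at all but $D+k^2$ dates. For stationary drift no parametric model is needed. Given $n\ge 2k^2+2k+6$ observations and a generic drift law, the error of a linear estimate is estimable exactly when the estimate gives no weight to the oldest $k^2$ observations. Setting aside $4k^4+6$ observations suffices for every persistent stationary law. As a result the data select the best estimation window, and a generalized eigenvalue problem attains the error floor of an oracle that knows the drift law and the factor returns.
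\end{abstract}

\noindent\textbf{Keywords:} statistical factor model, principal component analysis, time-varying loadings, estimation window, estimation error, high dimension

\section{Introduction}

Anyone who estimates a factor model by principal component analysis (PCA) must decide how much history to use. A longer window averages away more noise, but its early observations were generated by loadings that are out of date. This is the usual reason for studying the high-dimension, low-sample-size (HL) regime, in which the number of variables $p$ grows and the number of observations $n$ does not.

\citet{bernstein} split the HL error of a principal component into an out-of-subspace part, which is estimable, and a rotation part, which is not. They name the choice of window as an application. In their model, however, the loadings are constant, so that old observations are as informative as new ones. We study
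\[
 y_t=B_tf_t+z_t,\qquad t=1,2,\dots,
\]
where the $p\times k$ loading matrix $B_t$ changes from date to date and only $y_t$ is observed.

\paragraph{The main result.}
Let $Y=[y_1\cdots y_n]$. A principal component computed on any window, with any weighting of the dates, has the form $Ya$ with $a\in\R^n$. Its squared sine to the date-$t$ subspace $\col(B_t)$ converges to
\[
 \OE_t(a)=1-\frac{a\T A_ta}{a\T Ga}.
\]
Here $G$ is the limit of the observable matrix $Y\T Y/p$, while $A_t$ is the limiting Gram matrix of the projections of the observations onto $\col(B_t)$. At first sight $A_t$ is out of reach. The $k$-dimensional subspace $\col(B_t)$ enters the data through the single noisy vector $y_t$, whose coordinates $f_t$ are unknown, and then it moves.

We prove that $G$ nevertheless determines $A_t$. Theorem~\ref{thm:family} treats nonstationary families of drift laws and shows that each unknown parameter spoils at most one date. Theorem~\ref{thm:stat} treats stationary drift with a completely unknown autocovariance.

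\paragraph{Three sources of error.}
Theorem~\ref{thm:split} writes $\OE_t(a)$ as the sum of a \emph{noise error} and a \emph{drift error}, and adds the rotation error to obtain the total. Drift error plays the part of the bias in a smoothing problem. Usually such a bias can only be bounded through smoothness assumptions. Here the large cross-section allows it to be estimated, for the realized factor path and at a specified date.

\paragraph{Estimable and non-estimable error.}
Ignorance of a stationary drift law has an exact price. The oldest $k^2$ observations are needed to calibrate the rest, and the error of an estimate that uses one of them cannot be estimated (Theorem~\ref{thm:non}). On the remaining observations one can do as well as an oracle (Theorem~\ref{thm:floor}). These results answer three practical questions:
\begin{itemize}
\item How far is an estimated factor subspace from today's subspace, or tomorrow's?
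\item Which window makes that distance smallest?
\item What is the smallest distance that can be achieved?
\end{itemize}

Section~\ref{sec:lit} reviews the literature. Sections~\ref{sec:model}--\ref{sec:gram} set up the model and reduce it to matrices of fixed size. Section~\ref{sec:err} decomposes the error, and Section~\ref{sec:est} contains the main theorems. Section~\ref{sec:prior} compares them with earlier work. The algebraic tools are developed in Appendix~\ref{app:tools} and applied in Appendix~\ref{app:proofs}.

\section{Related literature and new contributions}\label{sec:lit}

\subsection{Fixed sample size}

PCA with $n$ fixed goes back to \citet{connor}. The limiting angles between sample and population eigenvectors were found by \citet{jung}. Which of them can be estimated is studied by \citet{gs24,gs26} and \citet{bernstein}. These results on estimability use constant loadings and specific returns that are asymptotically orthogonal, and of equal length, across dates. \citet[Theorem~4]{bai} shows that PCA needs the latter condition to recover factor returns when $n$ is fixed. \citet{fortin} allow date-dependent specific variances by using factor analysis, still with constant loadings.

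\subsection{Time-varying loadings}

\citet{bates} give conditions under which PCA survives unstable loadings. \citet{su} estimate smoothly varying loadings by local PCA, \citet{mikkelsen} estimate stationary autoregressive loadings, and \citet{pelger} let the loadings depend on an observed state. \citet{djogbenou} selects a rolling window for factor-augmented forecasts under smooth change. This literature lets the number of dates tend to infinity.

\subsection{Our contributions}

We keep $n$ fixed and allow the loadings to move by a nonvanishing amount at every date. The factor returns are unobserved and need no dynamic model. We know of no earlier consistent estimator of principal component error in this setting. Our results cover nonstationary drift, and stationary drift of unknown form together with serial correlation of unknown form. They include degenerate drift laws under which the factor returns themselves are identified only up to a rotation that varies with the date.

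\section{The factor model and the estimation target}\label{sec:model}

The number of factors $k\ge1$ is fixed and known. At date $t$,
\begin{equation}\label{eq:model}
 y_t=B_tf_t+z_t\in\R^p,
\end{equation}
where the factor return $f_t\in\R^k$ does not depend on $p$. We write $\mathcal B_t=\col(B_t)$ and let $\Pi_t$ be the orthogonal projector onto $\mathcal B_t$. The \emph{principal directions} $b_{t,1},\dots,b_{t,k}$ are the leading unit eigenvectors of $B_t\Sigma_tB_t\T$, where $\Sigma_t=\E[f_tf_t\T]$ is positive definite.

The data are $Y=[y_1\cdots y_n]$, and $F=[f_1\cdots f_n]$ is the factor path. A \emph{window} is a set $I\subseteq\{1,\dots,n\}$. A subscript $I$ restricts a matrix to the dates in $I$. The error of an estimated direction is measured by the squared sine of an angle. The error of a $k$-dimensional subspace $\mathcal H$ is
\[
 L_t(\mathcal H)=\tfrac12\|\Pi_{\mathcal H}-\Pi_t\|_{\rm Fr}^2 ,
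\]
the sum of the squared sines of its principal angles with $\mathcal B_t$.

\section{Model and data assumptions}\label{sec:data}

All limits are taken as $p\to\infty$, conditional on the factor path.

\begin{assumption}[Gram convergence]\label{as:gram}
Almost surely, for all dates $s$ and $t$,
\[
 \frac{B_t\T B_s}{p}\to R(t,s),\qquad \frac{B_t\T z_s}{p}\to0,\qquad \frac{z_t\T z_s}{p}\to\gamma(t,s).
\]
The limits are deterministic and do not depend on the factor path. Moreover $R(t,t)=I_k$, and $\Gamma=(\gamma(t,s))_{t,s\le n}$ is positive definite.
\end{assumption}

We call $\vartheta=(R,\gamma)$ the \emph{kernel}. It satisfies $R(s,t)=R(t,s)\T$ and $\|R(t,s)\|\le1$.

\begin{remark}
The condition $R(t,t)=I_k$ is a normalization: any positive definite limit can be absorbed into $f_t$. The model of \citet{bernstein} is the case $R\equiv I_k$, $\Gamma=\delta^2I_n$. Assumption~\ref{as:gram} asks only for laws of large numbers across variables, so it allows cross-sectional dependence and heavy tails.
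\end{remark}

\begin{assumption}[Persistence]\label{as:pers}
$R(t,t-h)$ is invertible for $t>k$ and $1\le h\le k$.
\end{assumption}

This says that no direction of the factor subspace turns through a full right angle within $k$ dates. Some persistence is needed. If the loadings and specific returns were both uncorrelated over time, $G$ would be diagonal with entries $\|f_t\|^2+\delta^2$, and the two summands could not be separated.

The kernel is \emph{stationary} if $R(t,s)=R_{t-s}$ and $\gamma(t,s)=\gamma_{t-s}$. This restricts neither the factor returns nor the shape of the two autocovariances. ``Almost every'' always refers to Lebesgue measure. For stationary kernels the coordinates are $R_1,\dots,R_{n-1},\gamma_0,\dots,\gamma_{n-1}$. A statement about almost every path holds with probability one whenever $F$ has a density. Serial dependence and changing factor volatility are therefore allowed.

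In the \emph{Gaussian model}, given $F$, the rows of the loading and specific return arrays are i.i.d.\ centered Gaussian processes in $t$. The loadings and specific returns are independent, with covariances $R$ and $\gamma$. We use this model only for lower bounds.

\section{Gram reduction}\label{sec:gram}

Substituting \eqref{eq:model} and using Assumption~\ref{as:gram} gives, almost surely,
\begin{equation}\label{eq:G}
 \hat G:=\frac{Y\T Y}{p}\to G,\qquad G_{ts}=f_t\T R(t,s)f_s+\gamma(t,s).
\end{equation}
The matrix $G-\Gamma$ is a limit of Gram matrices, so $G$ is positive definite. Let $C_t$ be the $k\times n$ matrix whose $s$th column is $R(t,s)f_s$, and let $\bar b_t=B_t(B_t\T B_t)^{-1/2}$. Then
\begin{equation}\label{eq:A}
 \frac{\bar b_t\T Y}{\sqrt p}\to C_t,\qquad \frac{Y\T\Pi_tY}{p}\to A_t:=C_t\T C_t .
\end{equation}

\paragraph{The least squares fit.}
Let $\Theta$ be a closed set of candidate kernels on $\{1,\dots,n\}$ that contains the true one. Candidates must satisfy $R'(t,t)=I_k$, $R'(s,t)=R'(t,s)\T$, $\|R'(t,s)\|\le1$, $\gamma'(s,t)=\gamma'(t,s)$ and $\gamma'(t,t)\ge0$. Write $G(F',\vartheta')$ for the matrix \eqref{eq:G} built from a candidate. Take a measurable choice of
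\begin{equation}\label{eq:ls}
 (\hat F,\hat\vartheta)\in\operatorname*{arg\,min}_{F'\in\R^{k\times n},\ \vartheta'\in\Theta}\|\hat G-G(F',\vartheta')\|_{\rm Fr},
\end{equation}
and let $\hat A_t$ be the matrix $A_t$ built from $(\hat F,\hat\vartheta)$. There are no tuning parameters.

Call $(F',\vartheta')$ an \emph{exact fit} if $G(F',\vartheta')=G$. The criterion in \eqref{eq:ls} has compact sublevel sets, because its diagonal entries bound $F'$ and $\gamma'(t,t)$, and its other entries then bound $\gamma'(t,s)$. So a minimizer exists. Since the truth is a candidate,
\begin{equation}\label{eq:fit}
 \|G(\hat F,\hat\vartheta)-G\|_{\rm Fr}\le2\|\hat G-G\|_{\rm Fr}.
\end{equation}
Hence, almost surely, the minimizers are bounded and \emph{all their limit points are exact fits}.

\section{Errors in principal directions}\label{sec:err}

\subsection{Error decomposition}

\begin{theorem}[Error decomposition]\label{thm:split}
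Let Assumption~\ref{as:gram} hold, and fix a date $t$.

\emph{(i)} Almost surely, uniformly over $a\ne0$,
\[
 \sin^2\angle(Ya,\mathcal B_t)\to\OE_t(a)=
 \underbrace{\frac{a\T\Gamma a}{a\T Ga}}_{\text{noise error}}
 +\underbrace{\frac{a\T(G-\Gamma-A_t)a}{a\T Ga}}_{\text{drift error}} .
\]
Both terms are nonnegative.

\emph{(ii)} Suppose $\Sigma_t$ has distinct eigenvalues, with $j$th unit eigenvector $\beta_j$. If $a^{(p)}\to a$ and $C_ta\neq0$, then almost surely
\[
 \sin^2\angle(Ya^{(p)},b_{t,j})\to\OE_t(a)+\big(1-\OE_t(a)\big)\sin^2\angle(C_ta,\beta_j).
\]
\end{theorem}

\begin{proof}
We have $\cos^2\angle(Ya,\mathcal B_t)=a\T Y\T\Pi_tYa/a\T Y\T Ya$. The limit in (i) follows from \eqref{eq:G} and \eqref{eq:A}, and it is uniform because $G$ is positive definite. The numerator of the drift error is the limit of $\|(I-\Pi_t)\sum_sa_sB_sf_s\|^2/p\ge0$.

For (ii), $b_{t,j}=\bar b_t\beta_j^{(p)}$, where $\beta_j^{(p)}$ is the $j$th unit eigenvector of $(B_t\T B_t/p)^{1/2}\Sigma_t(B_t\T B_t/p)^{1/2}$. This matrix tends to $\Sigma_t$, so $\beta_j^{(p)}\to\beta_j$ up to sign. The squared cosine therefore tends to $\langle C_ta,\beta_j\rangle^2/a\T Ga$.
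\end{proof}

The last factor in (ii) is the rotation error. For $k\ge2$ it is non-estimable even without drift \citep{bernstein}, so we concentrate on $\OE_t$.

\subsection{The eigenvalue ratio under drift}\label{sec:ex}

With constant loadings and white noise, the out-of-subspace error of the $j$th principal component is estimated by $\ell/\theta_j$, the average bulk eigenvalue divided by the $j$th eigenvalue. Under drift this ratio can err in either direction. Take $k=1$, $f_t\equiv1$, $\Gamma=\delta^2I$ and mean-reverting loadings with $R_h=1-\kappa+\kappa\rho^{|h|}$, where $0<\kappa,\rho<1$. The target is the last date of the window.

On a window of two dates, with $r=R_1$, the leading eigenvector of $G$ is proportional to $(1,1)$, and
\[
 \OE=\frac{\delta^2+(1-r^2)/2}{1+r+\delta^2}<\frac{\delta^2+1-r}{1+r+\delta^2}=\lim_{p\to\infty}\frac{\ell}{\theta_1}.
\]
There is no rotation error when $k=1$, so the ratio exceeds the total error.

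On a window of $w$ dates, $G=(1-\kappa)\mathbf 1\mathbf 1\T+O(1)$ in spectral norm as $w\to\infty$. Its leading unit eigenvector $a$ has $a\T Ga=(1-\kappa)w+O(1)$ and $|C_ta|=(1-\kappa)\sqrt w+O(1)$. Thus $\OE\to\kappa$, while the limit of $\ell/\theta_1$ is $O(1/w)$. The ratio reports a vanishing error although the true error may be close to one. By continuity both failures occur on open sets of paths.

\section{Estimable and non-estimable errors}\label{sec:est}

By Theorem~\ref{thm:split}, a consistent estimator of $A_{t,I}$ gives a consistent estimator of the out-of-subspace error of \emph{every} linear estimate on the window $I$, simultaneously.

\subsection{Nonstationary drift: each parameter costs at most one date}

A \emph{rational family} is a family of kernels, defined for all dates, whose entries are rational functions of a parameter in $\R^D$. We require that no determinant in Assumption~\ref{as:pers} vanish identically. The dependence on the dates is arbitrary.

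For example, let $x_t$ be a known bounded sequence, such as a volatility index or an indicator of regimes. Markov loadings with $R(t,s)=T_t\cdots T_{s+1}$ and $T_t=T^{(0)}+x_tT^{(1)}$, together with specific variances $c_0+c_1x_t$, form a rational family with $D=2k^2+2$.

\begin{theorem}[Nonstationary drift]\label{thm:family}
Let Assumption~\ref{as:gram} hold, and write $[t]=\{1,\dots,t\}$.

\emph{(i) Real time.} For each rational family with $D$ parameters there is a set $\mathcal E\subset\{1,2,\dots\}$ of at most $D+k^2$ dates, depending only on the family, with the following property. For each $t\notin\mathcal E$ there is a rational map $\Psi_t$ such that, for almost every parameter and path, $\Psi_t$ is smooth at $G_{[t]}$ and
\[
 A_{t,[t]}=\Psi_t(G_{[t]}).
\]
Consequently $\Psi_t(\hat G_{[t]})\to A_{t,[t]}$ almost surely, with error $O(\|\hat G_{[t]}-G_{[t]}\|)$.

\emph{(ii) Every kernel.} Let the set $\Theta$ in \eqref{eq:ls} be semialgebraic of dimension $D$, and let the true kernel satisfy Assumption~\ref{as:pers}. For almost every path the following holds almost surely. For each $\epsilon>0$ and all large $p$, the inequality $\|\hat A_{t,[t]}-A_{t,[t]}\|\le\epsilon$ holds at all but $D+k^2+k$ of the dates $t\le n$.
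\end{theorem}

The estimator in (i) uses no observation later than $t$, and the bound on $\mathcal E$ holds over an infinite horizon. Part (ii) uses the whole sample. It allows market-wide breaks at unknown dates, because a finite union of $D$-dimensional sets has dimension $D$. The proof is in Appendix~\ref{app:family}.

\begin{remark}[The order $D$ is necessary]
Let $R(t,s)=\rho_t\rho_sI_k$ for $t\ne s$, with white noise. Leave $\rho_t$ and $\gamma(t,t)$ free on $m$ dates and known on the others, so that $D=2m$. At any of these $m$ dates, replace $(\rho_t,f_t,\gamma(t,t))$ by
\[
 \big(\rho_t/c,\ cf_t,\ \gamma(t,t)+(1-c^2)\|f_t\|^2\big)
\]
with $c$ near $1$. This preserves $G$ and changes $A_t$. So $D/2$ dates can be exceptional, and some restriction on the kernel is unavoidable.
\end{remark}

\subsection{Stationary drift of unknown form}

A stationary kernel on $n$ dates has about $nk^2$ parameters, so Theorem~\ref{thm:family} says nothing about it directly. Its exceptional set might also contain the present date. The next theorem removes both limitations.

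\begin{theorem}[Stationary drift]\label{thm:stat}
Let Assumption~\ref{as:gram} hold with a stationary kernel. Let $\hat A_t$ be the fit \eqref{eq:ls} over all stationary candidates. The target date $t$ may be past, present or future.

\emph{(i) Almost every kernel.} Let $n\ge2k^2+2k+6$, and suppose $|t-s|\le n-k^2-1$ for all $s\in I$. For almost every kernel and path, almost surely,
\[
 \|\hat A_{t,I}-A_{t,I}\|=O(\|\hat G-G\|)\to0 .
\]

\emph{(ii) Every persistent kernel.} Let Assumption~\ref{as:pers} hold, and suppose $|t-s|\le n-4k^4-7$ for all $s\in I$. For almost every path, $\hat A_{t,I}\to A_{t,I}$ almost surely.

In both cases, almost surely,
\[
 \sup_{a\neq0}\left|1-\frac{a\T\hat A_{t,I}a}{a\T\hat G_Ia}-\sin^2\angle(Y_Ia,\mathcal B_t)\right|\to0 .
\]
\end{theorem}

With $t=n$ and three factors, part (i) applies from $n=30$ onward and covers every window that omits the first nine dates. If the limits in Assumption~\ref{as:gram} hold at the rate $O_P(p^{-1/2})$, then in case (i) the last display has that rate too.

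Part (ii) is not a formality. Constant loadings, and loadings that all decay at a common rate, lie in a null set of kernels. When each $R_h$ is a multiple of $I_k$, the substitution $f_t\mapsto O^tf_t$, $R_h\mapsto O^hR_h$ preserves $G$ for every orthogonal $O$. The path is then not identified up to one rotation, but the error is still estimable. The proofs are in Appendices~\ref{app:generic} and~\ref{app:every}.

\begin{remark}
The mechanism is visible when $k=1$ and the noise is white. The unknown autocovariances cancel in
\[
 \frac{G_{t+2,t+1}\,G_{t+1,t-1}}{G_{t+2,t}\,G_{t,t-1}}=\frac{f_{t+1}^2}{f_t^2}.
\]
Together with $G_{t+1,t+1}-G_{tt}=f_{t+1}^2-f_t^2$, this gives $f_t^2$ and then $\delta^2$. For $k\ge2$ the matrices $R_h$ do not cancel in this way.
\end{remark}

\subsection{The oldest $k^2$ dates make the error non-estimable}

The restriction on the window in Theorem~\ref{thm:stat}(i) is exact. Let $\mathcal O$ be the open set of stationary kernels for which $(R_{t-s})_{t,s\le n}$ and $\Gamma$ are positive definite. We allow the weights to depend on $G$, as those of PCA do.

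\begin{theorem}[The price of an unknown drift law]\label{thm:non}
Let $n>k^2$ and $s\le k^2$. Let $a=a(G)\ne0$ be a Borel function with $a_s\ne0$ on a set of $(\vartheta,F)\in\mathcal O\times\R^{k\times n}$ of positive measure. In the Gaussian model, no sequence of statistics $T_p(Y,F)$ converges in probability to $\OE_n(a)$ for almost every $(\vartheta,F)\in\mathcal O\times\R^{k\times n}$.
\end{theorem}

\begin{proof}
Put $h=n-s\ge1$. The entries of $G$ at lag $h$ are $f_{h+i}\T R_hf_i+\gamma_h$ for $i=1,\dots,s$. By Lemma~\ref{lem:shift}, for almost every $F$ the $s\le k^2$ matrices $f_{h+i}f_i\T$ are linearly independent. So there is a matrix $N$ with $f_{h+i}\T Nf_i=1$ for all $i\le s$.

Replace $(R_h,\gamma_h)$ by $(R_h+\epsilon N,\gamma_h-\epsilon)$. For small $\epsilon$ the kernel stays in $\mathcal O$, and $G$ is unchanged. The rows of $Y$ are i.i.d.\ $\mathcal N(0,G)$ given $F$, so the law of $T_p$ is unchanged. But $C_na$ changes by $\epsilon a_sNf_s$, and $Nf_s\ne0$ because $f_n\T Nf_s=1$. Where $a_s\neq0$, the error $\OE_n(a)$ is therefore a nonconstant quadratic polynomial in $\epsilon$.

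Suppose $T_p$ were consistent almost everywhere. By Fubini's theorem there would be such a line, with $a_s\ne0$, on which it is consistent for almost every small $\epsilon$. Its limit does not depend on $\epsilon$, a contradiction.
\end{proof}

Thus, for $n\ge2k^2+2k+6$, the present error of $Ya$ is estimable if and only if $a_1=\dots=a_{k^2}=0$. The negative half holds even when the factor returns are revealed.

\subsection{The best window and the error floor}

Let $|I|\ge k$, and suppose $\hat A\to A:=A_{t,I}$ almost surely, with $\hat A$ symmetric. Theorems~\ref{thm:family}(i) and~\ref{thm:stat} supply such estimators. Any $k$-dimensional $\mathcal H\subseteq\col(Y_I)$ has an orthonormal basis of the form $Y_Ia_j/\sqrt p$. Define its estimated error by
\[
 \hat L(\mathcal H)=k-\sum_{j=1}^ka_j\T\hat Aa_j .
\]

\begin{theorem}[Oracle window and oracle floor]\label{thm:floor}
Let Assumption~\ref{as:gram} hold.

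\emph{(i)} Almost surely, $\sup_{\mathcal H}|\hat L(\mathcal H)-L_t(\mathcal H)|\to0$. Hence, among any collection of PCA estimates on windows inside $I$, minimizing $\hat L$ achieves the smallest true error up to $o(1)$.

\emph{(ii)} Let $\mathcal H^*$ be spanned by $Y_Ia_1,\dots,Y_Ia_k$, where the $a_j$ are the $k$ leading solutions of $\hat Aa=\lambda\hat G_Ia$. Almost surely $L_t(\mathcal H^*)$, $\hat L(\mathcal H^*)$ and $\min_{\mathcal H}L_t(\mathcal H)$ all converge to
\[
 L^*=k-\tr(G_I^{-1}A).
\]

\emph{(iii)} In the Gaussian model, every $k$-dimensional subspace $\mathcal H$ computed from $Y_I$, $F$ and $\vartheta$, linearly or not, satisfies $L_t(\mathcal H)\ge L^*-o_P(1)$.
\end{theorem}

\begin{proof}
We have $L_t(\mathcal H)=k-\sum_ja_j\T(Y_I\T\Pi_tY_I/p)a_j$. The $a_j$ are bounded, because $a_j\T\hat G_Ia_j=1$ and $G_I$ is positive definite. Now (i) follows from \eqref{eq:A}.

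By Ky Fan's principle $\mathcal H^*$ minimizes $\hat L$, and the minimum is $k$ minus the sum of the $k$ largest eigenvalues of $\hat G_I^{-1}\hat A$. Since $A$ is positive semidefinite of rank at most $k$, this sum tends to $\tr(G_I^{-1}A)$. With (i), this proves (ii).

For (iii), let $C=C_{t,I}$. Gaussian regression gives $B_t=Y_IG_I^{-1}C\T+U$, where $U$ is independent of $Y_I$ and has i.i.d.\ centered rows with covariance at most $I_k$. If $H$ is an orthonormal basis of $\mathcal H$, then $\E\|H\T U\|_{\rm Fr}^2\le k^2$. Therefore
\[
 k-L_t(\mathcal H)=\frac{\|H\T B_t\|_{\rm Fr}^2}{p}+o_P(1)
 \le\frac{\|Y_IG_I^{-1}C\T\|_{\rm Fr}^2}{p}+o_P(1),
\]
and the right side tends to $\tr(G_I^{-1}A)$.
\end{proof}

In the setting of Theorem~\ref{thm:family}(i), the floor for the whole history is attained in real time at every nonexceptional date. In the setting of Theorem~\ref{thm:stat}(i), $n$ observations do as well as an oracle holding the latest $n-k^2$. PCA generally misses the floor. In the two-date example of Section~\ref{sec:ex} the optimal weights are proportional to $(r\delta^2,\,1+\delta^2-r^2)$, which beats PCA on either available window.

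\section{Relation to prior work}\label{sec:prior}

Theorem~\ref{thm:split} is the decomposition of \citet{bernstein} with a drift term added, and its proof follows theirs. The novelty lies in estimability. Their Theorem~2, like the spectral contrast of \citet{gs26}, reads the error from a bulk eigenvalue of multiplicity $n-k$. Under drift $G-\Gamma$ can have full rank, and no such eigenvalue remains. The weights in Theorem~\ref{thm:floor} are those of the classical linear projection, which for Markov loadings and white noise is the Kalman filter. What is new is that they can be learned from a fixed number of dates with latent factors.

For $k=1$, recovering $F$ from \eqref{eq:G} resembles calibrating the gains of a sensor array from a Toeplitz covariance; see \citet{paulraj} and \citet{eldar}. The ratio displayed after Theorem~\ref{thm:stat} is of the kind used there.

The proofs borrow three general ideas. Counting dimensions to bound the number of informative experiments is due to \citet{sontag}. Describing identifiable quantities through fields of definition appears in \citet{ovchinnikov}. Using algebraically independent coordinates to pass from local to global uniqueness is familiar from rigidity theory \citep{connelly}. Lemma~\ref{lem:shift} is a form of the classical Casoratian criterion.

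\section{Conclusion}

With many variables, the error that drifting loadings cause in PCA can be measured on a short sample. The estimation window can then be chosen from data, and the best weighting of the observations can be computed along with its error.

Several questions remain. We have not shown that $2k^2+2k+6$ is the smallest valid sample size; Theorem~\ref{thm:non} shows only that more than $k^2$ dates are needed. We do not know whether $4k^4+7$ can be lowered to order $k^2$. The fit \eqref{eq:ls} is not convex, and we give no closed form for $\Psi_t$. Our results are asymptotic in $p$, and we have not studied their accuracy at finite $p$.

\appendix

\section{Supporting results}\label{app:tools}

All fields have characteristic zero. We write $x\cdot y=x\T y$, and a matrix $O$ is \emph{orthogonal} if $O\T O=I$, over any field. A vector or matrix is \emph{generic over} $K$ if its entries are algebraically independent over $K$. We use the following standard facts \citep[see][Chapters VIII and IX, and, for the last, \citealp{bcr}, \S2.8]{lang}.
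\begin{itemize}
\item[(F1)] If $K\subset\R$ is countable, almost every real vector is generic over $K$.
\item[(F2)] If $\Omega\supseteq K$ is algebraically closed, an element fixed by every automorphism of $\Omega$ over $K$ lies in $K$.
\item[(F3)] The transcendence degree of a family of polynomials is the generic rank of its Jacobian. This is at least the rank after any specialization of the variables.
\item[(F4)] An irreducible variety over an algebraically closed field stays irreducible, of the same dimension, over any extension.
\item[(F5)] A point of a $D$-dimensional semialgebraic set defined over $K\subset\R$ has transcendence degree at most $D$ over $K$.
\end{itemize}

\subsection{One date}

As $f_t$ varies with the past held fixed, the new column of $G$ traces out a paraboloid. The first lemma says that this paraboloid determines $C_t$ up to rotation.

\begin{lemma}[Rigidity of one date]\label{lem:one}
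Let $u_s,u_s'\in K^k$ and $c_s,c_s'\in K$ for $s$ in a finite set, and let $c,c'\in K$. Suppose the $u_s$ span $K^k$, the vector $x'$ is generic over $K$, and
\[
 x\cdot u_s+c_s=x'\cdot u_s'+c_s'\ \text{ for all }s,\qquad x\cdot x+c=x'\cdot x'+c'.
\]
Then there is an orthogonal $O\in K^{k\times k}$ with $x=Ox'$ and $u_s'=O\T u_s$. Moreover $c_s'=c_s$ and $c'=c$.
\end{lemma}

\begin{proof}
Solving $k$ of the linear equations gives $x=Ox'+v$, with $O$ and $v$ over $K$. The quadratic equation is then a polynomial identity in $x'$. Its coefficients give $O\T O=I$ and $O\T v=0$, hence $v=0$ and $c=c'$. Now compare coefficients in the linear equations.
\end{proof}

\subsection{Good dates}\label{app:good}

In this subsection $\K$ is a field containing the entries of the true kernel, Assumption~\ref{as:pers} holds, and $F$ is generic over $\K$. For $t>k$ the vectors $R(t,t-h)f_{t-h}$, $1\le h\le k$, form a basis, since their determinant is a nonzero polynomial in $F$ over $\K$.

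Let $(F',\vartheta')$ be any exact fit with entries in an extension field and with $R'(t,t)=I_k$. It need not be generic or persistent. Fix $H\ge k$. Let $K_0$ be generated over $\K$ by $f_1,\dots,f_k$ and the entries of $\vartheta'$ at lags at most $H$. Put $K_t=K_0(f_1',\dots,f_t')$. Call a date $t>k$ \emph{good} if $f_t'$ is generic over $K_{t-1}$.

\begin{lemma}[Most dates are good]\label{lem:good}
\emph{(i)} $f_t$ has entries in $K_t$ for every $t\le n$.

\emph{(ii)} Suppose the entries of $\vartheta'$ at lags at most $H$ have transcendence degree at most $d$ over $\K$. Then at most $d+k^2$ dates in $(k,n]$ are not good.

\emph{(iii)} At a good date $t$ there is an orthogonal $O_t$ over $K_{t-1}$ such that, for $\max(1,t-H)\le s\le t$,
\[
 R'(t,s)f_s'=O_t\T R(t,s)f_s,\qquad\gamma'(t,s)=\gamma(t,s).
\]
In particular $f_t=O_tf_t'$.
\end{lemma}

\begin{proof}
(i) This is clear for $t\le k$. For $t>k$, the equations $G_{t,t-h}=G(F',\vartheta')_{t,t-h}$, $1\le h\le k$, form an invertible linear system for $f_t$. By induction its coefficients lie in $K_t$.

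(ii) By (i), $K_n$ has transcendence degree at least $kn$ over $\K$, whereas $K_0$ has degree at most $d+k^2$. Each of the $n$ steps from $K_{t-1}$ to $K_t$ adds at most $k$. A date in $(k,n]$ that is not good adds at most $k-1$.

(iii) Apply Lemma~\ref{lem:one} over $K_{t-1}$, with $x=f_t$, $x'=f_t'$, $u_s=R(t,s)f_s$ and $u_s'=R'(t,s)f_s'$ for $s<t$.
\end{proof}

For the rest of this subsection both kernels are stationary and $H=k$.

\begin{lemma}[Runs of good dates]\label{lem:run}
If $1\le h\le k$ and the dates $t-h,\dots,t$ are good, then $R_h'=O_t\T R_hO_{t-h}$. In particular, if $t-1$ and $t$ are good, then $R_1'$ is invertible and
\begin{equation}\label{eq:rec}
 O_t=R_1O_{t-1}(R_1')^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
First let $h=1$. Put $u_i=R_if_{t-i}$ and $u_i'=R_i'f_{t-i}'$ for $1\le i\le k$. Then $u_i=O_tu_i'$, so the $u_i'$ form a basis and $u_1\cdot u_i=u_1'\cdot u_i'$. With $x=f_{t-1}'$ and $P=R_1O_{t-1}$, we have $u_1=Px$ and $u_1'=R_1'x$.

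The matrices $P$ and $R_1'$, and the vectors $u_i,u_i'$ for $i\ge2$, are defined over $K_{t-2}$, and $x$ is generic over that field. Comparing coefficients of $x$ gives
\[
 P\T P=(R_1')\T R_1',\qquad P\T u_i=(R_1')\T u_i'\quad(i\ge2).
\]
Applying the first identity to $x$ gives the second for $i=1$ as well. Hence $P\T O_t=(R_1')\T$, which is the claim for $h=1$.

For general $h$, iterating \eqref{eq:rec} shows that $O_t$, like $O_{t-h}$, is defined over $K_{t-h-1}$. Lemma~\ref{lem:good}(iii) gives $(R_h'-O_t\T R_hO_{t-h})f_{t-h}'=0$, and $f_{t-h}'$ is generic over $K_{t-h-1}$.
\end{proof}

\begin{lemma}[Propagation]\label{lem:prop}
Let $(O_t)_{t\in\Z}$ be orthogonal matrices with $R_h'=O_t\T R_hO_{t-h}$ for all $t$ and $1\le h\le k$. Suppose $\gamma_h'=\gamma_h$ for these $h$. If $f_t=O_tf_t'$ on $k$ consecutive dates, then $f_t=O_tf_t'$ for all $1\le t\le n$.
\end{lemma}

\begin{proof}
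Put $g_t=O_tf_t'$. Exact fit gives $g_t\T R_hg_{t-h}=f_t\T R_hf_{t-h}$ for $1\le h\le k$. If $g=f$ on the $k$ dates before $t$, then $g_t-f_t$ is orthogonal to the basis $(R_hf_{t-h})_h$ and so vanishes. To go backward, use the basis $(R_h\T f_{t+h})_h$.
\end{proof}

\subsection{Local uniqueness for stationary kernels}

Here the coordinates $f_t^i$, for $t\in\Z$ and $1\le i\le k$, are indeterminates. Let $\mathbb F$ be the field they generate over $\Q$, and let $\sigma$ be the automorphism $f_t\mapsto f_{t+1}$. Its fixed field is $\Q$, since a rational function involves only finitely many dates.

\begin{lemma}[Shifts]\label{lem:shift}
Let $v\in\mathbb F^N$, $\mathcal N=\{x\in\Q^N:v\cdot x=0\}$ and $r=N-\dim\mathcal N$. Then $v,\sigma v,\dots,\sigma^{r-1}v$ are linearly independent over $\mathbb F$, and their annihilator is the $\mathbb F$-span of $\mathcal N$.

In particular, for $h\ge1$, the matrices $f_tf_{t-h}\T$ at $k^2$ consecutive dates are linearly independent. So are the pairs $(f_tf_{t-h}\T,1)$ at $k^2+1$ consecutive dates.
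\end{lemma}

\begin{proof}
Let $j$ be the first index for which $\sigma^jv$ lies in $W=\operatorname{span}(v,\dots,\sigma^{j-1}v)$. Then $\dim W=j$ and $\sigma W=W$. The reduced row echelon basis of $W$ is unique, so it is fixed by $\sigma$ and is rational. The annihilator of $W$ therefore has a rational basis. A rational vector annihilates $W$ exactly when it annihilates $v$. This gives the first assertion, with $j=r$. In the two special cases the entries of $v$ are distinct monomials, so $\mathcal N=0$.
\end{proof}

The entries $G_{ts}$ with $t,s\le m$ and $|t-s|\le2k$ form the \emph{band}. They are polynomials in the $P_m=km+2k^3+2k+1$ coordinates of $f_1,\dots,f_m$, $R_1,\dots,R_{2k}$ and $\gamma_0,\dots,\gamma_{2k}$.

\begin{proposition}[Rank of the band]\label{prop:rank}
If $m\ge m_0:=2k^2+k+3$, the band has transcendence degree at least $P_m-k(k-1)/2$ over $\Q$.
\end{proposition}

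\begin{proof}
By (F3) it suffices to bound the null space of the Jacobian over $\mathbb F$ at one choice of the $R_h$. Take $R_i=R_{2k+1-i}=e_ie_i\T$ for $1\le i\le k$. Let $(\dot f_t,\dot R_h,\dot\gamma_h)$ be a null vector.

Fix $i$, and put $h=i$, $h'=2k+1-i$ and $\xi_t=\dot f_t^i/f_t^i$. For $\eta\in\{h,h'\}$ the equations at lag $\eta$ read
\begin{equation}\label{eq:lin}
 \xi_{t+\eta}+\xi_t+q_\eta(f_{t+\eta},f_t)=0,\qquad
 q_\eta(x,y)=\frac{x\T\dot R_\eta y+\dot\gamma_\eta}{x^iy^i}.
\end{equation}
Write $x_0,x_1,x_2,x_3$ for the factor returns at the four distinct dates $t$, $t+h$, $t+h'$, $t+h+h'$. Eliminating $\xi$ around this cycle gives
\begin{equation}\label{eq:cycle}
 q_h(x_1,x_0)+q_h(x_3,x_2)=q_{h'}(x_2,x_0)+q_{h'}(x_3,x_1),\qquad1\le t\le m-2k-1.
\end{equation}
These are consecutive shifts of one linear equation in the $2k^2+2$ unknowns $\dot R_h,\dot\gamma_h,\dot R_{h'},\dot\gamma_{h'}$.

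We find its solutions over $\Q$. A Laurent monomial that involves two dates occurs in only one of the four terms, so its coefficient vanishes. Thus
\[
 q_h(x,y)=\alpha(x)+\beta(y)+c,\qquad q_{h'}(x,y)=\alpha'(x)+\beta'(y)+c',
\]
where $\alpha,\beta,\alpha',\beta'$ are linear in the ratios $x^l/x^i$, $l\ne i$. Collecting the terms in $x_0,x_1,x_2,x_3$ and the constants gives $\beta=\beta'$, $\alpha=\beta'$, $\beta=\alpha'$, $\alpha=\alpha'$ and $c=c'$. The solutions over $\Q$ are therefore exactly
\begin{equation}\label{eq:sol}
 q_h(x,y)=q_{h'}(x,y)=\frac{v_i\cdot x}{x^i}+\frac{v_i\cdot y}{y^i},\qquad v_i\in\Q^k.
\end{equation}
There are $m-2k-1\ge2k^2+2-k$ equations in \eqref{eq:cycle}. By Lemma~\ref{lem:shift}, every solution over $\mathbb F$ has the form \eqref{eq:sol} with $v_i\in\mathbb F^k$.

Now \eqref{eq:lin} says that $\zeta_t=\xi_t+(v_i\cdot f_t)/f_t^i$ changes sign under a step of length $h$ or $h'$. On $\{1,\dots,2k+1\}$, addition of $h$ modulo $2k+1$ is a step of $+h$ or $-h'$. After $2k+1$ such steps we return to the start with an odd number of sign changes. So $\zeta$ vanishes on this set, and then at all dates up to $m$.

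Doing this for each $i$ gives $\dot f_t=-Vf_t$, where $V$ has rows $v_i\T$. By \eqref{eq:sol}, $V$ also determines $\dot R_\eta$ and $\dot\gamma_\eta$ for $1\le\eta\le2k$. The equations at lag $0$ are $f_t\T(V+V\T)f_t=\dot\gamma_0$. Lemma~\ref{lem:shift}, applied to the monomials $f_t^if_t^l$ ($i\le l$) and $1$, gives $V+V\T=0$ and $\dot\gamma_0=0$. The null space thus has dimension at most $k(k-1)/2$.
\end{proof}

\section{Proofs of the estimability theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:family}}\label{app:family}

\paragraph{Part (i), Step 1: the exceptional set.}
Treat the $D$ parameters and the factor returns as indeterminates. Let $\mathbb L_t$ be the field generated over $\R$ by the parameters and $f_1,\dots,f_t$. Let $\mathbb G_t\subseteq\mathbb L_t$ be generated over $\R$ by $G_{[t]}$, and let $r_t$ be its transcendence degree. Then $r_t\le D+kt$. Also $r_k\ge k$, because the diagonal entries of $G$ are algebraically independent.

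For $t>k$ the vectors $u_s=R(t,s)f_s$, $s<t$, span. The column $g=(G_{ts})_{s\le t}$ therefore generates $f_t$ over $\mathbb L_{t-1}$, and so $r_t-r_{t-1}\ge k$. For every $T>k$,
\[
 \sum_{t=k+1}^T(r_t-r_{t-1}-k)\le D+kT-k-k(T-k)=D+k^2-k .
\]
Let $\mathcal E$ consist of $1,\dots,k$ and the dates $t>k$ with $r_t-r_{t-1}>k$. Then $|\mathcal E|\le D+k^2$.

\paragraph{Step 2: the data determine the paraboloid.}
Fix $t\notin\mathcal E$, and let $\Omega$ be an algebraic closure of $\mathbb L_t$. Let $\mathcal P\subseteq\Omega^t$ be the image of
\[
 x\mapsto\big((x\cdot u_s+\gamma(t,s))_{s<t},\ x\cdot x+\gamma(t,t)\big).
\]
Since the $u_s$ span, $\mathcal P$ is a closed irreducible variety of dimension $k$.

Let $\overline{\mathbb G}\subseteq\Omega$ be the algebraic closure of $\mathbb G_{t-1}$. Let $\mathcal Z\subseteq\Omega^t$ be the zero set of all polynomials over $\overline{\mathbb G}$ that vanish at $g$. By (F4), $\mathcal Z$ is irreducible of dimension $r_t-r_{t-1}=k$. The point $g$ is the image of $f_t$, which is generic over the algebraic closure of $\mathbb L_{t-1}$. So each of these polynomials vanishes on all of $\mathcal P$. Hence $\mathcal P\subseteq\mathcal Z$, and the two are equal.

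\paragraph{Step 3: rationality.}
Let $\tau$ be an automorphism of $\Omega$ over $\mathbb G_t$. It fixes $g$ and maps $\overline{\mathbb G}$ onto itself, so $\tau\mathcal Z=\mathcal Z$. Thus $\mathcal P$ is also the paraboloid built from $\tau u_s$ and $\tau\gamma(t,s)$.

Apply Lemma~\ref{lem:one} over $K=\Omega$, with $x'$ a vector of new indeterminates. It gives an orthogonal $O$ with $\tau u_s=O\T u_s$, and $\tau\gamma(t,s)=\gamma(t,s)$. As $\tau g=g$, the vector $f_t-O\,\tau f_t$ is orthogonal to every $u_s$ and so vanishes. Hence $\tau C_{t,[t]}=O\T C_{t,[t]}$, and $\tau$ fixes $A_{t,[t]}$.

By (F2), the entries of $A_{t,[t]}$ lie in $\mathbb G_t$. Each is therefore a ratio of real polynomials in $G_{[t]}$. The denominator is a nonzero rational function of the parameters and the path, so it is nonzero almost everywhere. These ratios define $\Psi_t$.

\paragraph{Part (ii).}
Let $\K$ be generated over $\Q$ by the true kernel on $\{1,\dots,n\}$ and the coefficients that define $\Theta$. By (F1) we may take $F$ generic over $\K$. Apply Lemma~\ref{lem:good} with $H=n$ and, by (F5), $d=D$. Every exact fit in $\Theta$ then has $A_{t,[t]}'=A_{t,[t]}$ at all but $D+k^2+k$ dates.

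If the assertion failed, some fixed set of $D+k^2+k+1$ dates would have discrepancies above $\epsilon$ along a subsequence. A limit point of the corresponding minimizers would be an exact fit that is wrong at all of these dates. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:stat}(i)}\label{app:generic}

Treat the entries of $(F,\vartheta)$ as indeterminates over $\Q$, and let $\Omega$ be an algebraic closure of the field they generate. Let $\tau$ be an automorphism of $\Omega$ over $\Q(G)$. Then $(F',\vartheta')=\tau(F,\vartheta)$ is an exact fit. We show that $A_{t,I}'=A_{t,I}$, using Appendix~\ref{app:good} with $\K=\Q(\vartheta)$ and $H=k$.

\paragraph{Step 1: the last $k+3$ dates are good.}
Replacing $(f_s',R_h')$ by $(Of_s',OR_h'O\T)$ with $O$ orthogonal changes neither the fit nor $A_t'$. The matrix $F'$ is generic over $\Q$, so Gram--Schmidt orthogonalization applies to $f_1',\dots,f_k'$. We may therefore assume that $[f_1'\cdots f_k']$ is triangular.

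Let $m_0\le m\le n$. The band on $m$ dates is now a polynomial function of the remaining $P_m-k(k-1)/2$ primed coordinates. By Proposition~\ref{prop:rank} its transcendence degree is at least this number. These coordinates are therefore algebraic over the field generated by the band, and hence over $\K(f_1,\dots,f_m)$. With Lemma~\ref{lem:good}(i), this shows that $K_m$ has transcendence degree exactly $km$ over $\K$. So every date in $(m_0,n]$ is good, and there are $n-m_0\ge k+3$ of them.

\paragraph{Step 2: the rotation is constant up to sign.}
On this run put $P_s=O_sO_{s-1}\T$. Lemma~\ref{lem:run} gives $O_s\T R_1O_{s-1}=O_{s-1}\T R_1O_{s-2}$, that is, $P_sR_1=R_1P_{s-1}$. The run has at least four dates, so for some $s$ this holds at both $s$ and $s+1$. Then $P_s$ commutes with both $R_1R_1\T$ and $R_1\T R_1$.

For generic $R_1$, only scalar matrices do so. This is a rank condition on a linear system, so one example suffices. Let $J=Q\Lambda^2Q\T$ be the spectral decomposition of a positive definite tridiagonal matrix whose off-diagonal entries are nonzero, and take $R_1=Q\Lambda$. Then $R_1\T R_1=\Lambda^2$ has distinct diagonal entries and $R_1R_1\T=J$. A matrix commuting with the first is diagonal, and a diagonal matrix commuting with the second is scalar.

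Hence $P_s=\varepsilon I_k$ with $\varepsilon=\pm1$, at this date and therefore throughout the run. So $O_s=\varepsilon^sO$ there, for a fixed orthogonal $O$. Lemmas~\ref{lem:good} and~\ref{lem:run} give $\gamma_h'=\gamma_h$ and $R_h'=\varepsilon^hO\T R_hO$ for $h\le k$. Lemma~\ref{lem:prop} gives $f_s=\varepsilon^sOf_s'$ for all $s\le n$.

\paragraph{Step 3: longer lags.}
Let $1\le h\le n-k^2-1$. Exact fit at lag $h$ now reads
\[
 f_s\T(R_h-\varepsilon^hOR_h'O\T)f_{s-h}+\gamma_h-\gamma_h'=0,\qquad h<s\le n .
\]
There are at least $k^2+1$ such equations, so Lemma~\ref{lem:shift} gives $R_h'=\varepsilon^hO\T R_hO$. Negative lags follow by transposition. Therefore $C_{t,I}'=\varepsilon^tO\T C_{t,I}$, and $A_{t,I}'=A_{t,I}$.

\paragraph{Conclusion.}
By (F2), each entry $\alpha$ of $A_{t,I}$ satisfies a polynomial identity $q_1(G)\,\alpha=q_2(G)$, in which $q_1(G(F,\vartheta))$ is not identically zero. Hence $q_1(G)\ne0$ for almost every $(F,\vartheta)$. The identity also holds at $(\hat F,\hat\vartheta)$. So for large $p$ the fitted entry is the value of $q_2/q_1$ at $G(\hat F,\hat\vartheta)$, and \eqref{eq:fit} gives the stated rate. \qed

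\subsection{Proof of Theorem~\ref{thm:stat}(ii)}\label{app:every}

We may assume that $I$ is nonempty, so that $n\ge4k^4+7$. Let $\K$ be generated over $\Q$ by the true kernel, and take $F$ generic over $\K$ by (F1). Let $(F',\vartheta')$ be a real stationary exact fit, and let $H=k$. By Section~\ref{sec:gram} it suffices to prove $A_{t,I}'=A_{t,I}$.

\paragraph{Step 1: a short run reduces the number of parameters.}
At lags up to $k$, the kernel $\vartheta'$ has $k^3+k+1$ coordinates. By Lemma~\ref{lem:good}, at most $k^3+k^2+k+1$ dates in $(k,n]$ are not good. Since
\[
 k+(k+1)(k^3+k^2+k+2)\le4k^4+7,
\]
there is a run $s_0,\dots,s_0+k$ of good dates. By Lemma~\ref{lem:run}, $R_1'=O_{s_0+1}\T R_1O_{s_0}$. By \eqref{eq:rec} and the same lemma, all of $R_1',\dots,R_k'$ are defined over $\K(O_{s_0},O_{s_0+1})$. Also $\gamma_h'=\gamma_h$ for $0\le h\le k$. Two orthogonal matrices have transcendence degree at most $k(k-1)$. So Lemma~\ref{lem:good} in fact applies with $d=k(k-1)$.

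\paragraph{Step 2: a long run determines a rotation at every date.}
Now at most $2k^2-k$ dates in $(k,n]$ are not good. Since
\[
 k+(k^2+k)(2k^2-k+1)\le4k^4+7,
\]
there is a run of $k^2+k$ good dates. Extend $O_s$ from this run to all $s\in\Z$ by \eqref{eq:rec}. This recursion iterates an invertible linear map on a space of dimension $k^2$. By the Cayley--Hamilton theorem:
\begin{itemize}
\item[$(*)$] a fixed linear function of $O_s$ that vanishes at $k^2$ consecutive dates vanishes at all dates.
\end{itemize}
For each $h$, the matrix $O_{s-h}$ is a fixed linear function of $O_s$. By Lemma~\ref{lem:run}, the identities
\[
 R_hO_{s-h}=O_sR_h'\quad(1\le h\le k),\qquad R_1\T O_s=O_{s-1}(R_1')\T
\]
hold on the last $k^2$ dates of the run. By $(*)$ they hold for all $s$. The last one, with \eqref{eq:rec}, gives
\[
 O_s\T O_s=R_1'\,O_{s-1}\T O_{s-1}\,(R_1')^{-1}.
\]
So every $O_s$ is orthogonal. Lemma~\ref{lem:prop} now gives $f_s=O_sf_s'$ for all $1\le s\le n$.

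\paragraph{Step 3: longer lags.}
Let $k<h\le n-4k^4-7$, and put $N_s=R_h-O_sR_h'O_{s-h}\T$. Exact fit gives
\begin{equation}\label{eq:long}
 f_s\T N_sf_{s-h}+\gamma_h-\gamma_h'=0,\qquad h<s\le n.
\end{equation}
All the coefficients lie in $K'=\K(O_0,O_1,R_h',\gamma_h')$, since $O_0$ and $O_1$ determine $R_1'$ and hence every $O_s$. This field has transcendence degree at most $e=2k^2-k+1$ over $\K$. After deleting at most $e$ entries of $F$, the remaining entries are algebraically independent over $K'$. A deleted entry occurs in at most two of the equations \eqref{eq:long}, and each of the other equations forces $N_s=0$.

Since $n-h\ge4k^4+7\ge k^2(2e+1)$, we have $N_s=0$ at $k^2$ consecutive dates. Applying $(*)$ to $N_sO_{s-h}=R_hO_{s-h}-O_sR_h'$ shows that $N_s=0$ for every $s\in\Z$.

\paragraph{Conclusion.}
For $|t-s|\le n-4k^4-7$ we have shown that $R_{t-s}'f_s'=O_t\T R_{t-s}f_s$; negative lags follow by transposition. Thus $C_{t,I}'=O_t\T C_{t,I}$ and $A_{t,I}'=A_{t,I}$. The final display of Theorem~\ref{thm:stat} follows, in both cases, from Theorem~\ref{thm:split}(i). \qed

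\begin{thebibliography}{99}

\bibitem[Bai(2003)]{bai} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bates et~al.(2013)]{bates} Bates, B.~J., Plagborg-M{\o}ller, M., Stock, J.~H., Watson, M.~W. (2013). Consistent factor estimation in dynamic factor models with structural instability. \emph{Journal of Econometrics} 177, 289--304.

\bibitem[Bernstein et~al.(2026)]{bernstein} Bernstein, A., Goldberg, L.~R., Gunther, N., Kercheval, A., Lan, T., Lin, Y., Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.

\bibitem[Bochnak et~al.(1998)]{bcr} Bochnak, J., Coste, M., Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Connelly(2005)]{connelly} Connelly, R. (2005). Generic global rigidity. \emph{Discrete and Computational Geometry} 33, 549--563.

\bibitem[Connor and Korajczyk(1986)]{connor} Connor, G., Korajczyk, R.~A. (1986). Performance measurement with the arbitrage pricing theory: a new framework for analysis. \emph{Journal of Financial Economics} 15, 373--394.

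\bibitem[Djogbenou(2026)]{djogbenou} Djogbenou, A.~A. (2026). Rolling window selection in FAR models with structural instabilities. arXiv:2610.12025.

\bibitem[Eldar et~al.(2020)]{eldar} Eldar, Y.~C., Liao, W., Tang, S. (2020). Sensor calibration for off-the-grid spectral estimation. \emph{Applied and Computational Harmonic Analysis} 48, 570--598.

\bibitem[Fortin et~al.(2023)]{fortin} Fortin, A.-P., Gagliardini, P., Scaillet, O. (2023). Latent factor analysis in short panels. arXiv:2306.14004.

\bibitem[Gurdogan and Shkolnik(2024)]{gs24} Gurdogan, H., Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

\bibitem[Gurdogan and Shkolnik(2026)]{gs26} Gurdogan, H., Shkolnik, A. (2026). Recovery limits for eigenvector alignment in HDLSS spiked covariance models. arXiv:2609.23081.

\bibitem[Jung et~al.(2012)]{jung} Jung, S., Sen, A., Marron, J.~S. (2012). Boundary behavior in high dimension, low sample size asymptotics of PCA. \emph{Journal of Multivariate Analysis} 109, 190--203.

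\bibitem[Lang(2002)]{lang} Lang, S. (2002). \emph{Algebra}, revised third edition. Springer.

\bibitem[Mikkelsen et~al.(2019)]{mikkelsen} Mikkelsen, J.~G., Hillebrand, E., Urga, G. (2019). Consistent estimation of time-varying loadings in high-dimensional factor models. \emph{Journal of Econometrics} 208, 535--562.

\bibitem[Ovchinnikov et~al.(2022)]{ovchinnikov} Ovchinnikov, A., Pillay, A., Pogudin, G., Scanlon, T. (2022). Multi-experiment parameter identifiability of ODEs and model theory. \emph{SIAM Journal on Applied Algebra and Geometry} 6, 339--367.

\bibitem[Paulraj and Kailath(1985)]{paulraj} Paulraj, A., Kailath, T. (1985). Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase. \emph{Proceedings of IEEE ICASSP}, 640--643.

\bibitem[Pelger and Xiong(2022)]{pelger} Pelger, M., Xiong, R. (2022). State-varying factor models of large dimensions. \emph{Journal of Business and Economic Statistics} 40, 1315--1333.

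\bibitem[Sontag(2002)]{sontag} Sontag, E.~D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.

\bibitem[Su and Wang(2017)]{su} Su, L., Wang, X. (2017). On time-varying factor models: estimation and testing. \emph{Journal of Econometrics} 198, 84--101.

\end{thebibliography}

\end{document}
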